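\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title{On the Approximability of Rank-$(L_r,L_r,1)$ Block Term Decomposition\\ with a Fixed Number of Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

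\begin{abstract}
In this paper, we ask how close a polynomial-time method can come to the global optimum of the real, unconstrained rank-$(L_r,L_r,1)$ approximation problem, when the number $R$ of terms is fixed and the blocks are large. Let $\opt_\kappa$ be the smallest error among approximations whose third factor has condition number at most $\kappa$. For every tensor $\cX$, a simple algorithm attains the error $3\kappa\opt_\kappa+\varepsilon\|\cX\|_F$. Our main result is that the factor $\kappa$ is optimal for each $R\ge8$, up to a constant depending on $R$, provided that SAT has no randomized subexponential algorithms. Under the same assumption and for the same $R$, even exactly decomposable tensors cannot always be fitted to a certain constant relative accuracy in polynomial time. Two terms behave differently. For $R=2$ we reduce the factor to $O(\sqrt{\log 2\kappa})$, using a randomized algorithm in exact real arithmetic.
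\end{abstract}

\section{Introduction}

We study the rank-$(L_r,L_r,1)$ block term approximation, or LL1 approximation, of a tensor $\cX\in\RR^{I_1\times I_2\times I_3}$:
\begin{equation}\label{problem}
\min_{E_r,\,c_r}\ \Big\|\cX-\sum_{r=1}^R E_r\circ c_r\Big\|_F
\qquad\text{subject to}\qquad \rank E_r\le L_r ,
\end{equation}
where $E_r\in\RR^{I_1\times I_2}$ and $c_r\in\RR^{I_3}$. The model is due to De Lathauwer \cite{DL08}. In hyperspectral unmixing, $c_r$ is the spectrum of a material and $E_r$ is its abundance map \cite{Qian17,Ding22}. Accordingly, we call the columns of $C=[c_1,\dots,c_R]$ the spectra. Such applications have few terms, much larger block sizes $L_r$, and spectra that may be strongly correlated.

Problem \eqref{problem} is usually solved by local methods. De Lathauwer and Nion \cite{DLN08} used alternating least squares, and Qian et al.\ \cite{Qian17} used multiplicative updates for a nonnegative version. In 2025, Liu, Wang and Cui \cite{LWC25} proposed Midas-LL1, which adds multi-step inertia and variance reduction to the block-randomized fiber sampling of Fu et al.\ \cite{Fu20}. Their analysis concerns stationary points, while their experiments compare methods by the fit that they finally reach. This raises the question of what fit an efficient method can guarantee. Algebraic methods \cite{DL08,DD20} recover exact decompositions under uniqueness conditions, but they give no such guarantee for arbitrary data.

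For the Tucker and tensor-train formats, a few singular value decompositions (SVDs) give an error within a dimension-free factor of the optimum \cite{HOSVD,Oseledets11}. For the CP format, Song, Woodruff and Zhong \cite{SWZ} obtained relative-error guarantees, at the price of either a larger rank or a running time exponential in the rank. On the negative side, tensor rank is NP-hard \cite{Hastad90,Shitov16,SS18}, and so is best rank-one approximation \cite{HL13}. These reductions let all three dimensions grow, and Koiran \cite{Koiran24} has drawn attention to the case of a constant number of slices. That case is the relevant one here, because for fixed $R$ the third mode can be compressed to size $R$ at the loss of a constant factor.

We measure algorithms against $\opt_\kappa(\cX)$, the optimal value of \eqref{problem} over spectra with $\cond(C)\le\kappa$. Throughout, $R$ is fixed, the block sizes are part of the input, and there are no regularizers or sign constraints. We prove the following.

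\begin{itemize}
\item[(i)] For every $R$ and every tensor, the error $3\kappa\opt_\kappa(\cX)+\varepsilon\|\cX\|_F$ is attainable in time polynomial in the tensor size, $\kappa$ and $1/\varepsilon$ (Theorem \ref{thm:general}). The algorithm is elementary: it guesses the spectra, unmixes, and truncates.

\item[(ii)] For $R=2$, the factor $3\kappa$ can be replaced by $O(\sqrt{\log2\kappa})$, by a randomized algorithm that uses exact real arithmetic and eigendecompositions (Theorem \ref{thm:two}).

\item[(iii)] For each $R\ge8$, the factor in (i) is optimal up to a constant depending on $R$, unless SAT has randomized subexponential algorithms (Theorem \ref{thm:hard}). This follows from a gap theorem. Under the same assumption, no polynomial-time algorithm can tell an exactly decomposable $I\times I\times R$ tensor from one at constant relative distance from the model.
\end{itemize}

Statement (iii) is the main result. It covers any polynomial-time implementation of unregularized Midas-LL1, whatever its inertia, gradient estimator or initialization. It also covers approximations with diverging terms or slightly enlarged blocks.

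Section \ref{sec:prelim} fixes notation and states the two external results that we need. Section \ref{sec:alg} describes the algorithms, and Section \ref{sec:upper} bounds their errors. The lower bound is proved in Section \ref{sec:lower}, and Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Block term approximation with conditioned spectra}

The unfolding $X_{(n)}$ has the mode-$n$ fibers of $\cX$ as its rows. Thus $\sum_rE_r\circ c_r$ has mode-3 unfolding $EC^\top$, where the columns of $E$ are the vectorized matrices $E_r$. For $\psi\in\RR^{I_3}$ we put $\cX(\psi)=\sum_k\psi_k\,\cX(:,:,k)$, so that $\|\cX(\psi)\|_F\le\|\cX\|_F\|\psi\|$. For a linear map, $\|\cdot\|$ is the operator norm. We write $P_K$ for the orthogonal projector onto a subspace $K$, and we put $\ell=\sum_rL_r$.

\begin{definition}
Let $I_3\ge R$ and $\kappa\ge1$. For $C\in\RR^{I_3\times R}$, let $\cond(C)=\sigma_1(C)/\sigma_R(C)$, and let $\opt(\cX;C)$ be the infimum in \eqref{problem} with $C$ fixed. We define
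\[
\opt_\kappa(\cX)=\inf\{\opt(\cX;C):\ \cond(C)\le\kappa\}.
\]
\end{definition}

We may scale $C$ so that its singular values lie in $[1/\kappa,1]$. Then $\|E\|_F\le\kappa\|EC^\top\|_F$, so the competing tensors form a closed cone. Hence the infimum is attained, and a minimizer has norm at most $\|\cX\|_F$.

\subsection{Tools for the lower bound}

The following assumption is implied by the randomized exponential time hypothesis. It is used only in Theorem \ref{thm:hard}.

\begin{assumption}\label{ass:sat}
There is $\gamma_0>0$ such that no bounded-error randomized algorithm decides the satisfiability of formulas of size $z$ in time $O(2^{z^{\gamma_0}})$.
\end{assumption}

A \emph{regular $d$-system} is a list of $m$ tuples of length $d$ over a vertex set $\{1,\dots,\nu\}$, with $\nu$ even, in which every vertex occurs $dm/\nu$ times. A set of vertices \emph{contains} a tuple if it contains all its entries. We use Khot's quasi-random PCP theorem in the following weakened form.

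\begin{proposition}[\cite{Khot06}; see also \cite{AMS11}]\label{prop:khot}
For every $\gamma>0$ there are an integer $d\ge2$, rationals $0<\alpha<\beta<1$, and an algorithm with running time $2^{O(z^\gamma)}$ that maps a formula of size $z$ to a regular $d$-system with the following properties.
\begin{itemize}
\item[(i)] If the formula is satisfiable, the system is \emph{dense}: some set of $\nu/2$ vertices contains at least $\beta m$ tuples.
\item[(ii)] Otherwise the system is \emph{sparse}: every set of $\nu/2$ vertices contains at most $\alpha m$ tuples.
\end{itemize}
\end{proposition}

Here the vertices are the positions of the proof, and the tuples are the queries of the verifier. By repeating the list, we may assume that $m\ge\nu$ and that $m$ exceeds any given constant.

Let $g_1=I+e_1e_2^\top$ and let $g_2$ be a cyclic permutation matrix of order three. These matrices generate $SL_3(\mathbb Z)$, since conjugates and commutators give all elementary matrices. Kazhdan's property (T) for this group implies the following.

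\begin{proposition}[\cite{Kazhdan67,BHV08}]\label{prop:T}
There is a constant $C_T$ such that, in every finite-dimensional orthogonal representation of $SL_3(\mathbb Z)$, each vector $\xi$ is within distance $C_T\max_{i=1,2}\|g_i\xi-\xi\|$ of the subspace of invariant vectors.
\end{proposition}

\section{Quasi-optimal algorithms for LL1 approximation}\label{sec:alg}

Algorithm \ref{alg:main} compresses the data by a truncated higher-order SVD \cite{HOSVD} and then tries a grid of spectra on the core.

\begin{algorithm}[H]
\caption{LL1 approximation by compression and search over the spectra}\label{alg:main}
{\bfseries Input:} $\cX\ne0$; block sizes $L_1,\dots,L_R\ge1$; $\kappa\ge1$; $\varepsilon\in(0,1]$.
\begin{algorithmic}[1]
\State For $n=1,2$, let $U_n$ hold the $\min(I_n,\ell)$ leading right singular vectors of $X_{(n)}$. Let $U_3$ hold the $R$ leading right singular vectors of $X_{(3)}$.
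\State Set $\cS=\cX\times_1U_1^\top\times_2U_2^\top\times_3U_3^\top$ and $h=\varepsilon/(200\kappa^2)$.
\For{each invertible $R\times R$ matrix $C$ with entries in $\frac hR\mathbb Z\cap[-1,1]$}
\State Compute the matrices $Y_r$ with $\cS=\sum_rY_r\circ c_r$.
\State\label{line:inner} Truncate the SVD of $Y_r$ to rank $L_r$ to obtain $E_r$, and set $\cS_C=\sum_rE_r\circ c_r$.
\EndFor
\State Let $\hat\cS$ be the tensor $\cS_C$ nearest to $\cS$.
\end{algorithmic}
{\bfseries Output:} $\hat\cX=\hat\cS\times_1U_1\times_2U_2\times_3U_3$, in factored form.
\end{algorithm}

For $R=2$ we replace line \ref{line:inner} by a procedure that chooses the kernels of $E_1$ and $E_2$ jointly. Let $Y_1,Y_2$ have $n$ columns, and put $k_r=\max(n-L_r,0)$. On $V=V_1\oplus V_2$, with $V_1=V_2=\RR^n$, define
\[
b(v)=\big\|[v_1,\,v_2]\,C^{-1}\big\|_F^2,\qquad Fv=Y_1v_1+Y_2v_2 .
\]
We use the same letter for a quadratic form and its bilinear form. Norms, singular values and projectors on $V$ refer to $b$.

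A subspace $K=K_1\oplus K_2$ with $K_r\subseteq V_r$ is called \emph{graded}. It is \emph{admissible} if also $\dim K_r\le k_r$ for $r=1,2$, and then its \emph{deficiency} is $j(K)=k_1+k_2-\dim K$.

The vector $Fv$ is the contraction of $\cS$ with the matrix $[v_1,v_2]C^{-1}$ in modes 2 and 3. Hence $\cS\mapsto F$ is a bijective isometry for the Frobenius norms. Moreover, $\rank Y_r\le L_r$ for both $r$ exactly when $F$ vanishes on an admissible subspace of deficiency zero. Therefore
\begin{equation}\label{eq:kernel}
\opt(\cS;C)=\min\{\|F|_K\|_F:\ K\text{ admissible},\ j(K)=0\}.
\end{equation}

\begin{algorithm}[H]
\caption{Replacement for line \ref{line:inner} of Algorithm \ref{alg:main} when $R=2$}\label{alg:two}
\begin{algorithmic}[1]
\State Set $K=\{0\}$ and $\tau=h\|\cX\|_F/\sqrt n$.
\While{$j(K)>0$}
\State Replace $K$ by the subspace $K'$ of Lemma \ref{lem:exchange}, and replace $\tau$ by $5\tau$.
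\EndWhile
\end{algorithmic}
{\bfseries Output:} the tensor $\cS_C$ that corresponds to $F(I-P_K)$.
\end{algorithm}

\begin{remark}
The grid has at most $(401R\kappa^2/\varepsilon)^{R^2}$ points, and the work per point does not depend on the size of $\cX$. This is polynomial for fixed $R$, but we make no claim of practical speed. The output may be passed to any monotone local method without losing the guarantees below.
\end{remark}

\section{Approximation analysis}\label{sec:upper}

\subsection{Any number of terms}

Let $\cX_0=\cS\times_1U_1\times_2U_2\times_3U_3$. Since $\cX_0$ is an orthogonal projection of $\cX$, we have
\begin{equation}\label{eq:pyth}
\|\cX-\hat\cX\|_F^2=\|\cX-\cX_0\|_F^2+\|\cS-\hat\cS\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:grid}
We have $\|\cX-\cX_0\|_F^2\le3\opt_\kappa(\cX)^2$. The grid contains a matrix $C$ with
\[
\cond(C)\le1.011\,\kappa,\qquad \opt(\cS;C)\le(1+\sqrt2)\opt_\kappa(\cX)+\kappa h\|\cX\|_F .
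\]
\end{lemma}

\begin{proof}
Put $\omega=\opt_\kappa(\cX)$. A minimizer has multilinear rank at most $(\ell,\ell,R)$, so $\|X_{(n)}(I-U_nU_n^\top)\|_F\le\omega$ for each $n$. The sum of the squares of these three norms bounds $\|\cX-\cX_0\|_F^2$.

Projecting the optimal spectra could worsen their conditioning, so we rotate them instead. Write $X_{(3)}=E(QC_0)^\top+\Delta$, where $\|\Delta\|_F=\omega$, $Q^\top Q=I_R$ and $\cond(C_0)\le\kappa$. Let $Q^\top U_3=HO$ be a polar decomposition, with $0\preceq H\preceq I$ and $O$ orthogonal. Put $M=EC_0^\top$ and $P=I-U_3U_3^\top$. Since $(I-H)^2\preceq I-H^2=Q^\top PQ$, we get
\[
\|M(I-H)\|_F\le\|MQ^\top P\|_F\le\omega+\|\Delta P\|_F .
\]
Consequently,
\[
\|X_{(3)}U_3-MO\|_F\le\omega+\|\Delta P\|_F+\|\Delta U_3\|_F\le(1+\sqrt2)\,\omega .
\]
The tensor with unfolding $MO$ has spectra $O^\top C_0$. Compressing its first two modes increases neither its ranks nor the error. Hence $\opt_\kappa(\cS)\le(1+\sqrt2)\omega$.

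Let $E_*C_*^\top$ attain $\opt_\kappa(\cS)$, with the singular values of $C_*$ in $[1/\kappa,1]$. Then $\|E_*\|_F\le\kappa\|\cX\|_F$. Rounding $C_*$ toward zero gives a grid point $C$ with $\|C-C_*\|\le h$. This adds at most $\kappa h\|\cX\|_F$ to the error, and $\cond(C)\le\kappa(1+h)/(1-\kappa h)\le1.011\kappa$.
\end{proof}

\begin{theorem}\label{thm:general}
For every real tensor $\cX\neq0$ with $I_3\ge R$, Algorithm \ref{alg:main} returns a feasible point of \eqref{problem} with
\[
\|\cX-\hat\cX\|_F\le3\kappa\opt_\kappa(\cX)+\varepsilon\|\cX\|_F .
\]
For fixed $R$, its running time is polynomial in the size of $\cX$, in $\kappa$ and in $1/\varepsilon$.
\end{theorem}

\begin{proof}
Take $C$ from Lemma \ref{lem:grid}, write $S_{(3)}=YC^\top$, and let $E'$ attain $\opt(\cS;C)$. By the Eckart--Young theorem,
\[
\|\cS-\cS_C\|_F\le\|C\|\,\|Y-E\|_F\le\|C\|\,\|Y-E'\|_F\le\cond(C)\opt(\cS;C).
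\]
The error bound follows from \eqref{eq:pyth}, because $3+1.011^2(1+\sqrt2)^2<9$ and $1.011\kappa^2h<\varepsilon/2$.

The argument uses only the residual norms of the truncated SVDs. On rational input it is therefore enough to compute truncations that are optimal up to a small multiple of $\varepsilon\|\cX\|_F/\kappa^2$, which takes polynomial time. The unused half of $\varepsilon$ absorbs these errors.
\end{proof}

\subsection{Two terms}

On a direct sum $V_1\oplus V_2$, let $g(v_1,v_2)=(v_1,-v_2)$. The graded subspaces are exactly the $g$-invariant ones. For a quadratic form $q$ and $t\in[0,1]$, put
\[
q^{[t]}(v)=q(v)+t\,q(gv).
\]
Let $\ind(a,b)$ be the largest dimension of a subspace on which $a\le b$. Given bounds $k_1,k_2\ge0$, define
\[
D(a,b)=\min\Big\{\min_{t\in[0,1]}\ind(a^{[t]},b^{[t]}),\ \ \sum_{r=1}^2\min\big(k_r,\ind(a|_{V_r},b|_{V_r})\big)\Big\}.
\]
An admissible subspace on which $a\le b$ has dimension at most $D(a,b)$. The next lemma is a constructive converse. Its use of a one-parameter family follows the formulas of Malyshev \cite{Malyshev99} and of Bernhardsson, Rantzer and Qiu \cite{BRQ98} for nearness problems in the operator norm.

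\begin{lemma}\label{lem:graded}
Let $a$ and $b$ be quadratic forms on $V_1\oplus V_2$, with $b$ positive definite. With probability one, the construction below gives an admissible subspace of dimension at least $D(a,b)$ on which $a\le2b$.
\end{lemma}

\begin{proof}
Draw a form $e$ with $0\prec e\prec b$ from a distribution with a density, and put $q=a-2b+e$. We look for a subspace on which $q$ is negative definite. Note that $q^{[t]}$ is negative definite on any subspace where $a^{[t]}\le b^{[t]}$. The matrix of $q^{[t]}/(1+t)$ has the form
\[
Q(s)=\begin{pmatrix}Q_1&sB\\ sB^\top&Q_2\end{pmatrix},\qquad s=\frac{1-t}{1+t}\in[0,1].
\]
Let $n_r^-$ and $n^-(s)$ count the negative eigenvalues of $Q_r$ and $Q(s)$. It suffices to reach the dimension
\begin{equation}\label{eq:target}
\min\Big\{\min_sn^-(s),\ \sum_r\min(k_r,n_r^-)\Big\}.
\end{equation}

By symmetry, assume $\dim V_1\le\dim V_2$. Almost surely, $Q_1$ and $Q_2$ are invertible and $\Theta=Q_1^{-1}BQ_2^{-1}B^\top$ has distinct eigenvalues, none equal to $0$ or $1$. The map $\Theta$ is self-adjoint for $Q_1$. Hence $V_1$ is the $Q_1$-orthogonal sum of real eigenlines and of planes belonging to nonreal eigenvalues. For each such summand $W$, put $W'=Q_2^{-1}B^\top W$. The spaces $W\oplus W'$, together with $\ker B\subseteq V_2$, decompose $V_1\oplus V_2$ orthogonally for every $Q(s)$.

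Call a piece of this decomposition \emph{settled} if its number of negative eigenvalues is independent of $s$ and is attained by a graded $q$-negative subspace. The piece $\ker B$ is settled.

Suppose that $W$ is a plane. Identify it with $\mathbb C$ so that $\Theta$ is multiplication by some $\lambda\notin\RR$. Self-adjointness gives
\[
w^\top Q_1w=\operatorname{Re}(\zeta w^2),\qquad \tilde w^\top Q_2\tilde w=\operatorname{Re}(\lambda\zeta w^2),\qquad \tilde w=Q_2^{-1}B^\top w,
\]
for some $\zeta\ne0$. Choose $w$ so that the first number is negative and the second is positive. Since $Q_2$ has signature $(1,1)$ on $W'$, a nonzero vector $w'\in W'$ that is $Q_2$-orthogonal to $\tilde w$ is negative. It satisfies $w^\top Bw'=0$, so $w$ and $w'$ span a graded negative plane. On this piece $Q(s)$ is nonsingular for all real $s$, and so it always has two negative eigenvalues. The piece is settled.

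Suppose next that $W$ is a line. In a suitable graded basis, the piece has the matrix
\[
\begin{pmatrix}\pm1&s\xi\\ s\xi&\pm1\end{pmatrix},\qquad\xi>0 .
\]
It is settled if the signs differ or if $\xi<1$. The remaining pieces have distinct parameters $\xi>1$ and are of two kinds.
\begin{itemize}
\item A \emph{minus piece} has signs $(-,-)$. It has two negative eigenvalues for $s<1/\xi$, and one for $s\ge1/\xi$.
\item A \emph{plus piece} has signs $(+,+)$. It has no negative eigenvalue for $s\le1/\xi$, and one for $s>1/\xi$.
\end{itemize}
Take a minus piece with basis $x_1,x_2$ and parameter $\xi$, and a plus piece with basis $y_1,y_2$ and parameter $\xi'>\xi$. With $\rho=\sqrt{\xi/\xi'}<1$, the vectors $x_1+\rho y_1$ and $x_2-\rho y_2$ are negative and $q$-orthogonal. Such a pair of pieces therefore supplies a graded negative plane.

Go through the minus pieces in decreasing order of $\xi$. Match each with an unused plus piece of larger parameter, if one exists. Let $u$ minus pieces remain unmatched. If $u>0$ and the last of them has parameter $\xi$, then $n^-(1/\xi)=n_1^-+n_2^--u$. If $u=0$, this is the value of $n^-(0)$.

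Each unmatched minus piece supplies one negative line, in $V_1$ or in $V_2$ as we choose. We thus obtain graded negative subspaces with dimensions $(n_1^--u_1,\,n_2^--u_2)$ for all splittings $u=u_1+u_2$. Use the $u_r$ first to remove any excess over $k_r$, and then discard any remaining excess. The resulting dimension is $\min\{n_1^-+n_2^--u,\sum_r\min(k_r,n_r^-)\}$, which is at least \eqref{eq:target}.
\end{proof}

Lemma \ref{lem:graded} controls only the largest singular value of $F|_K$. To control all of them, we enlarge $K$ while keeping most of it fixed. Put
\[
T=\{2^{-i}:\ 0\le i\le\lceil2\log_2\cond(C)\rceil\},\qquad\Lambda=4|T|+2 .
\]
Fix a minimizer $K^*$ in \eqref{eq:kernel}, and let $\mu(\tau)$ be the number of singular values of $F|_{K^*}$ that exceed $\tau$.

\begin{lemma}\label{lem:exchange}
Given $\tau>0$ and an admissible $K$ with $\|F|_K\|\le\tau$, one can compute an admissible $K'$ with
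\[
\|F|_{K'}\|\le5\tau,\qquad j(K')\le2\mu(\tau/\sqrt2),\qquad \dim K-\dim(K\cap K')\le\Lambda\,j(K).
\]
\end{lemma}

\begin{proof}
The map $F$ has norm at most $\tau/\sqrt2$ on a subspace of $K^*$ of codimension $\mu(\tau/\sqrt2)$. That subspace contains a graded one of at most twice this codimension. Lemma \ref{lem:graded}, applied to $\|Fv\|^2$ and $\tau^2b/2$, therefore gives an admissible $K^\circ$ with
\[
\|F|_{K^\circ}\|\le\tau,\qquad j(K^\circ)\le2\mu(\tau/\sqrt2).
\]
If $\dim K^\circ\le\dim K$, take $K'=K$.

Otherwise, for each $t\in T$, choose $N_t\subseteq K^\circ$ of dimension $\dim K^\circ-\dim K$ that is $b^{[t]}$-orthogonal to $K$. For $r=1,2$, choose $N^r\subseteq K_r^\circ$ of dimension $\max(\dim K_r^\circ-\dim K_r,0)$ that is $b$-orthogonal to $K_r$. The graded space
\[
\mathcal N=N^1+N^2+\sum_{t\in T}(N_t+gN_t)
\]
has dimension at most $(2|T|+1)j(K)$. Let $K^f$ be the largest graded subspace of $K$ that is $b$-orthogonal to $\mathcal N$. Its codimension in $K$ is at most $2\dim\mathcal N\le\Lambda j(K)$.

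We now work in the graded quotient $V/K^f$, with the bounds $k_r-\dim K_r^f$ and the forms
\[
a(v)=\|F(I-P_K)v\|^2,\qquad\bar b(v)=b\big((I-P_{K^f})v\big).
\]
On $K^\circ$ we have $a\le4\tau^2b$. For $x\in\mathcal N$, both $x$ and $gx$ are orthogonal to $K^f$, so $\bar b^{[t]}(x,\cdot)=b^{[t]}(x,\cdot)$. Hence, for $t\in T$, $x\in N_t$ and $y\in K$,
\[
a^{[t]}(x+y)=a^{[t]}(x)\le4\tau^2b^{[t]}(x)\le4\tau^2\,\bar b^{[t]}(x+y).
\]
This inequality holds on $(N_t+K)/K^f$, which has dimension $\dim K^\circ-\dim K^f$. In the same way, $a\le4\tau^2\bar b$ on $(N^r+K_r)/K_r^f$, which has dimension at least $\dim K_r^\circ-\dim K_r^f$.

For arbitrary $t\in[0,1]$, let $t'$ be the smallest element of $T$ with $t'\ge t$. Then $a^{[t]}\le a^{[t']}$, and we claim that $\bar b^{[t']}\le2\bar b^{[t]}$. This is clear if $t'\le2t$. Otherwise $t'\le\cond(C)^{-2}$, and the claim follows because the inequality $b(gv)\le\cond(C)^2b(v)$ passes to the quotient. We conclude that
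\[
D(a,8\tau^2\bar b)\ge\dim K^\circ-\dim K^f .
\]
Lemma \ref{lem:graded} now gives an admissible $K'\supseteq K^f$ with $\dim K'\ge\dim K^\circ$, on which $a\le16\tau^2\bar b\le16\tau^2b$. Finally, $\|F|_{K'}\|\le4\tau+\|FP_K\|\le5\tau$.
\end{proof}

\begin{theorem}\label{thm:two}
There is an absolute constant $C_2$ such that, for $R=2$ and every real $\cX\ne0$ with $I_3\ge2$, Algorithms \ref{alg:main} and \ref{alg:two} together return, with probability one, a feasible point of \eqref{problem} with
\[
\|\cX-\hat\cX\|_F\le C_2\sqrt{\log2\kappa}\;\opt_\kappa(\cX)+C_2\,\varepsilon\|\cX\|_F .
\]
The number of exact real operations and eigendecompositions is polynomial in the size of $\cX$, in $\kappa$ and in $1/\varepsilon$.
\end{theorem}

\begin{proof}
Let $K^{(i)}$ and $\tau_i=5^i\tau_0$ be the values in Algorithm \ref{alg:two} after $i$ rounds, and put $j_i=j(K^{(i)})$. By Lemma \ref{lem:exchange},
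\[
\|F|_{K^{(i)}}\|\le\tau_i,\qquad j_0\le2n,\qquad j_{i+1}\le2\mu(\tau_i/\sqrt2).
\]
Since $\|F\|\le\|\cX\|_F$, the loop ends after $O(\log(n/h))$ rounds. Also, $|T|=O(\log(1/h))$ at every grid point. This proves the operation count.

Let $K$ be the final subspace. Intersecting the successive subspaces shows that $K\cap K^{(i)}$ has codimension at most $(\Lambda+1)\sum_{l\ge i}j_l$ in $K$. At most that many singular values of $F|_K$ exceed $\tau_i$. Therefore
\[
\|F|_K\|_F^2\le2n\tau_0^2+(\Lambda+1)\sum_i\tau_{i+1}^2\sum_{l\ge i}j_l
\le2n\tau_0^2+27(\Lambda+1)\sum_lj_l\tau_l^2 .
\]
Summing a geometric series for each singular value of $F|_{K^*}$ gives
\[
\sum_lj_l\tau_l^2\le2n\tau_0^2+50\sum_l\tau_l^2\,\mu(\tau_l/\sqrt2)\le2n\tau_0^2+105\opt(\cS;C)^2 .
\]
Thus $\|\cS-\cS_C\|_F=O(\sqrt\Lambda)\big(\opt(\cS;C)+h\|\cX\|_F\big)$. For the grid point of Lemma \ref{lem:grid} we have $\Lambda=O(\log2\kappa)$, and \eqref{eq:pyth} finishes the proof.
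\end{proof}

\section{Hardness analysis}\label{sec:lower}

If the spectra sum to zero, the same matrix $Z$ can be subtracted from all the $E_r$ without changing the tensor. Finding a decomposition then means finding one matrix that is close in rank to several given matrices. We encode a regular $d$-system in eight such conditions.

Three earlier ideas guide the construction. Reineke \cite{Reineke13} showed that incidence conditions on subspaces can encode arbitrary projective varieties. Lubotzky and Zelmanov \cite{LZ08} applied property (T) to the conjugation action in order to control almost invariant subspaces. Adjoining simple blocks that force terms into a decomposition is a standard device in reductions for tensor rank \cite{Hastad90,Shitov16}.

\subsection{Construction of the hard tensors}

Fix $R\ge8$ and constants $d,\alpha,\beta$ as in Proposition \ref{prop:khot}. Implied constants may depend on them, and $o(\cdot)$ refers to $m\to\infty$. Let a regular $d$-system be given, with $m\ge\nu$ and $m$ large.

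By the prime number theorem, $[m^3,2m^3]$ contains at least $m^2$ primes. Hence some subinterval of length $m^2$ contains distinct primes $p_1,\dots,p_\nu$. Let $\Omega_v$ be the set of points of the projective plane over $\mathbb F_{p_v}$. For a vertex set $S$, let $\Omega_S$ be the disjoint union of the $\Omega_v$ with $v\in S$, and let $\Omega$ be the union over all vertices. Put
\[
N=|\Omega|,\qquad n=2N,\qquad N_0=\frac\nu2\min_v|\Omega_v| .
\]
The sets $\Omega_v$ have equal sizes up to a factor $1+o(1)$, so $N_0=N/2-o(n)$. Also, $\nu=o(n)$. The group $SL_3(\mathbb Z)$ permutes $\Omega$. In this section, $U_1$ and $U_2$ denote the permutation matrices of $g_1$ and $g_2$, and $U_0=I_N$.

Make $\lfloor2N_0/(dm)\rfloor$ copies of each tuple. Assign to a copy of $(v_1,\dots,v_d)$ one point from each $\Omega_{v_i}$, never using a point twice. Regularity ensures that there are enough points. We obtain $M$ disjoint subsets of $\Omega$ of size $d$, called \emph{cells}, where $M\le N_0$ and $M=(1+o(1))N/d$. Let $e(S)$ be the number of cells inside $\Omega_S$. Then $e(S)/M$ is the fraction of tuples contained in $S$.

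Let $P$ be the orthogonal projector of $\RR^\Omega$ onto the span of the indicator vectors of the cells. Define orthogonal $n\times n$ matrices $Y_r$ and integers $k_r\in[0,n]$ by
\[
\begin{array}{ll}
Y_1=I_n,\quad Y_2=-I_n, & k_1=k_2=N,\\[1mm]
Y_{3+i}=\begin{pmatrix}0&-U_i^\top\\U_i&0\end{pmatrix}\quad(i=0,1,2),\qquad & k_3=k_4=k_5=N,\\[4mm]
Y_6=I_N\oplus(-I_N),\quad Y_7=-Y_6, & k_6=k_7=2N_0,\\[1mm]
Y_8=(2P-I)\oplus(I-2P), & k_8=2\big(N_0-M+2\lceil\beta M\rceil\big).
\end{array}
\]
For $r>8$, put $Y_r=I_n$ and $k_r=N$.

We next adjoin blocks that will determine the spectra. Let $L=6n$, and let $\cB_r$ be a coordinate space of dimension $L-n+k_r\in[5n,6n]$. Put $\cB=\bigoplus_r\cB_r$ and $\cH=\RR^n\oplus\cB$. The hard tensor is
\begin{equation}\label{eq:hardtensor}
\cX=\sum_{r=1}^RY_r^+\circ c_r,\qquad Y_r^+=Y_r\oplus P_{\cB_r},\qquad c_r=e_r-\one/R\in\RR^R ,
\end{equation}
and all block sizes equal $L$. The tensor is rational and can be computed in time polynomial in $m$. It satisfies $5(R-1)n\le\|\cX\|_F^2=O(n)$.

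\begin{lemma}\label{lem:complete}
If the system is dense, then $\cX$ is a sum of $R$ terms $E_r\circ c_r$ with $\rank E_r\le L$. Moreover, $\opt_\kappa(\cX)\le\|\cX\|_F/\kappa$ for every $\kappa\ge1$.
\end{lemma}

\begin{proof}
Take $S$ with $|S|=\nu/2$ and $e(S)\ge\beta M$. Both $\Omega_S$ and its complement have at least $N_0$ points. Let $\Sigma$ be diagonal, with entries $1$ on $\Omega_S$ and $-1$ elsewhere, and put $Z=\Sigma\oplus(-\Sigma)$.

We check that $\dim\ker(Y_r-Z)\ge k_r$. This is immediate when $Y_r$ is diagonal. Since $\Sigma$ commutes with $U_i$, the matrix $Y_{3+i}-Z$ annihilates all vectors $(x,-U_i\Sigma x)$. The matrix $2P-I-\Sigma$ annihilates the indicators of the cells inside $\Omega_S$. It also annihilates the vectors in $\ker P$ that vanish on $\Omega_S$. Its nullity is thus at least $e(S)+|\Omega\setminus\Omega_S|-(M-e(S))$, which settles the case $r=8$.

It follows that $E_r=(Y_r-Z)\oplus P_{\cB_r}$ has rank at most $L$. Because $\sum_rc_r=0$, we have $\cX=\sum_rE_r\circ c_r$.

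The matrix with columns $c_r+\one/(\kappa R)$ has singular values $1$ and $1/\kappa$. Using these spectra with the same $E_r$ gives the error $\|\sum_rE_r\|_F/(\kappa\sqrt R)$. As $Y_1+Y_2=Y_6+Y_7=0$,
\[
\frac1R\Big\|\sum_rE_r\Big\|_F^2\le\frac{(2R-4)^2n}{R}+6n\le5(R-1)n\le\|\cX\|_F^2 .\qedhere
\]
\end{proof}

\subsection{Distance from the model in the sparse case}

In Lemmas \ref{lem:spectra}--\ref{lem:round}, we consider a sequence of regular $d$-systems with $m\to\infty$. We suppose that the tensors \eqref{eq:hardtensor} have approximations with
\begin{equation}\label{eq:suppose}
\hat\cX=\sum_{r=1}^RE_r\circ d_r,\qquad\rank E_r\le L+o(n),\qquad\|\cX-\hat\cX\|_F=o(\sqrt n).
\end{equation}
No bound on the individual terms is assumed, and we pass to subsequences freely.

Write $A\approx B$ if $\|A-B\|_F=o(\sqrt n)$. This relation survives multiplication by matrices of bounded operator norm. All matrices below have size $O(n)$, so it also implies $\tr A-\tr B=o(n)$. We often use the following inequality, valid when $0\preceq\Pi\preceq I$ and $Q$ is an orthogonal projector:
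\begin{equation}\label{eq:proj}
\|\Pi-Q\|_F^2\le\tr\Pi+\tr Q-2\tr(\Pi Q).
\end{equation}

\begin{lemma}\label{lem:spectra}
After rescaling and reordering the $E_r$, there is a matrix $Z$ on $\cH$ such that $Y_r^+-Z\approx E_r$ for all $r$.
\end{lemma}

\begin{proof}
Projecting the $d_r$ onto $\one^\perp$ does not increase the error. After an arbitrarily small perturbation in $\one^\perp$, any $R-1$ of them are independent. We can then rescale the terms so that $\sum_rd_r=0$. Define $x_r\in\one^\perp$ by $\langle x_r,d_s\rangle=\delta_{rs}-1/R$. These points are the vertices of a nondegenerate simplex centered at zero, and
\[
\hat\cX(x_r)=E_r-\bar E,\qquad\bar E=\frac1R\sum_sE_s .
\]
By a common rescaling, the longest edge has length $\sqrt2$. We may assume that the $x_r$ and all unit edge directions converge. For $\psi\in\one^\perp$, the matrix $\cX(\psi)$ is block diagonal and equals $\psi_rI$ on $\cB_r$.

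If $\psi$ is a unit edge direction, then $\rank\hat\cX(\psi)\le12n+o(n)$. If its limit had three nonzero coordinates, then $\cX(\psi)$ would have at least $15n$ singular values bounded away from zero. By Eckart--Young, this contradicts $\cX(\psi)\approx\hat\cX(\psi)$. Every limiting edge direction is therefore parallel to a \emph{root} $e_i-e_j$.

Now let $\psi$ and $\psi'$ be the unit directions of two edges with a common vertex. Let $\chi$ be a unit vector in their span that is orthogonal to $\psi$, and assume that it also converges. Block row and column operations show that
\[
\rank\begin{pmatrix}\hat\cX(\psi)&0\\ \hat\cX(\chi)&\hat\cX(\psi')\end{pmatrix}
=\rank\hat\cX(\psi)+\rank\hat\cX(\psi')\le24n+o(n).
\]
Suppose that the limits of $\psi$ and $\psi'$ are both parallel to $e_i-e_j$. The limit of $\chi$ is orthogonal to $\one$ and to $e_i-e_j$, so it has a nonzero coordinate $l\notin\{i,j\}$. The corresponding block matrix for $\cX$ then has at least
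\[
2\dim\cB_i+2\dim\cB_j+\dim\cB_l\ge25n
\]
singular values bounded away from zero. This is again a contradiction.

Hence all angles of all triangular faces stay away from $0$ and $\pi$. By the law of sines, no edge shrinks to zero. Three distinct coplanar root lines meet at angles of $60^\circ$, so every limiting triangle is equilateral. Thus all limiting edges are roots.

In the limit, the $R-1$ roots $x_r-x_1$ have pairwise inner products equal to $1$. Such roots $e_i-e_j$ either all share the index $i$ or all share the index $j$. After reordering and a possible common change of sign, we get $x_r\to c_r$. Therefore
\[
E_r-\bar E=\hat\cX(x_r)\approx\cX(c_r)=Y_r^+-\frac1R\sum_sY_s^+ ,
\]
and we take $Z=\frac1R\sum_sY_s^+-\bar E$.
\end{proof}

The matrix $Z$ may have arbitrarily large norm, so we work with the projector onto its graph. Define the isometries $G_r=\frac1{\sqrt2}\binom{I}{Y_r}$ from $\RR^n$ to $\RR^{2n}$.

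\begin{lemma}\label{lem:graph}
There are a matrix $0\preceq\Pi\preceq I_{2n}$ with $\tr\Pi\le n+o(n)$, and orthogonal projectors $Q_r$ of rank $k_r$, such that
\begin{equation}\label{eq:kyfan}
\tr(Q_rM_r)\ge k_r-o(n),\qquad\text{where } M_r=G_r^\top\Pi G_r .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi^+$ be the orthogonal projector of $\cH\oplus\cH$ onto the graph of $Z$. Its rank is $\dim\cH$. Say that a matrix $\Gamma$ is \emph{almost in the graph} if $\Pi^+\Gamma\approx\Gamma$. If $W$ has orthonormal columns and $E_rW=0$, then $Y_r^+W\approx ZW$ by Lemma \ref{lem:spectra}. In that case $\binom{W}{Y_r^+W}$ is almost in the graph.

We first show that $\binom{P_\cB}{0}$ is almost in the graph. Take distinct $r,s\in\{1,2,3\}$ and put $\cB_{rs}=\bigoplus_{t\ne r,s}\cB_t$. This space has dimension $\dim\cH-2L$. Let $W$ be an orthonormal basis of $\ker E_r\cap\ker E_s$. It has at least $\dim\cB_{rs}-o(n)$ columns, and $(Y_r^+-Y_s^+)W\approx0$. The matrix $Y_r^+-Y_s^+$ has kernel $\cB_{rs}$, and its nonzero singular values are at least $1$. Hence $W\approx P_{\cB_{rs}}W$. This gives $Y_r^+W\approx0$ and, by \eqref{eq:proj}, $WW^\top\approx P_{\cB_{rs}}$. So $\binom{P_{\cB_{rs}}}{0}$ is almost in the graph. The three spaces $\cB_{rs}$ together cover every $\cB_t$, and the claim follows.

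For each $r\le R$, the space $\ker E_r\cap(\RR^n\oplus\cB_r)$ has dimension at least $k_r-o(n)$. Choose $w_r$ orthonormal vectors in it, with $k_r-o(n)\le w_r\le k_r$. Let $V_r$ and $V_r'$ be the matrices of their components in $\RR^n$ and in $\cB_r$. By the claim,
\[
\Gamma_r=\binom{V_r}{Y_rV_r+V_r'}
\]
is almost in the graph.

Again take distinct $r,s\in\{1,2,3\}$. Form the matrix whose columns are an orthonormal basis of $\cB\oplus0$ and the columns of $\Gamma_r$ and $\Gamma_s$. Its smallest singular value is bounded away from zero. Indeed, $V_r'$ and $V_s'$ lie in orthogonal spaces, and $[G_r,G_s]$ has a bounded inverse because $Y_r-Y_s$ does. This matrix is almost in the graph and has $\dim\cH-o(n)$ columns. By \eqref{eq:proj}, the projector onto its range is $\approx\Pi^+$. That range is orthogonal to $0\oplus\cB_{rs}$. Using all three pairs, we obtain $\Pi^+\binom{0}{P_\cB}\approx0$.

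It follows that $V_r'\approx0$ for every $r$. Thus $G_rV_r$ is almost in the graph, and $\|V_r\|_F^2=k_r-o(n)$. Let $\Pi$ be the principal submatrix of $\Pi^+$ on $\RR^n\oplus\RR^n$. The first claim gives $\tr\Pi\le\dim\cH-\dim\cB+o(n)=n+o(n)$. Moreover,
\[
\tr(V_r^\top M_rV_r)=\|\Pi^+G_rV_r\|_F^2=k_r-o(n).
\]
Since $V_r$ is a contraction with at most $k_r$ columns, the left side is at most the sum of the $k_r$ largest eigenvalues of $M_r$. Let $Q_r$ project onto corresponding eigenvectors.
\end{proof}

\begin{lemma}\label{lem:round}
The systems in a sequence satisfying \eqref{eq:suppose} cannot all be sparse.
\end{lemma}

\begin{proof}
Suppose that they are. We use the conditions \eqref{eq:kyfan} in order.

\emph{Conditions 1 and 2.} The matrix $[G_1,G_2]$ is orthogonal, so $G_1Q_1G_1^\top+G_2Q_2G_2^\top$ is a projector of rank $n$. By \eqref{eq:proj}, it is $\approx\Pi$. Hence
\begin{equation}\label{eq:Mr}
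M_r\approx\tfrac14(I+Y_r)^\top Q_1(I+Y_r)+\tfrac14(I-Y_r)^\top Q_2(I-Y_r).
\end{equation}
Write $Q_1=\begin{pmatrix}A&H\\H^\top&B\end{pmatrix}$ with $N\times N$ blocks. Then $0\preceq A,B\preceq I$.

\emph{Conditions 3, 4 and 5.} Here $Y_r$ is orthogonal and skew-symmetric, so $O_\pm=(I\pm Y_r)/\sqrt2$ are orthogonal. The right side of \eqref{eq:Mr} is the average of the rank-$N$ projectors $O_+^\top Q_1O_+$ and $O_-^\top Q_2O_-$. Each has inner product at most $N$ with $Q_r$. By \eqref{eq:kyfan}, both inner products are $N-o(n)$, and by \eqref{eq:proj}, both projectors are $\approx Q_r$. As $O_+O_-^\top=Y_r$, we obtain $Q_2\approx Y_r^\top Q_1Y_r$. For $r=3$, this says that the diagonal blocks of $Q_2$ are $\approx B$ and $\approx A$, in this order. For $r=4,5$, it then gives
\begin{equation}\label{eq:commute}
U_iAU_i^\top\approx A,\qquad U_iBU_i^\top\approx B\qquad(i=1,2).
\end{equation}

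\emph{Conditions 6 and 7.} By \eqref{eq:Mr}, $M_6\approx A\oplus A$ and $M_7\approx B\oplus B$. Since $\|M_r\|_F^2\ge2\tr(Q_rM_r)-k_r$, both $\|A\|_F^2$ and $\|B\|_F^2$ are at least $N/2-o(n)$. On the other hand,
\[
\|A\|_F^2+\|B\|_F^2+2\|H\|_F^2=\tr A+\tr B=N .
\]
Using $\|A\|_F^2\le\tr A$ and $\|B\|_F^2\le\tr B$, we conclude that $H\approx0$ and
\begin{equation}\label{eq:half}
\tr A=N/2+o(n),\qquad\tr(A-A^2)=o(n).
\end{equation}
The same two estimates hold for $B$.

\emph{Rounding.} Apply Proposition \ref{prop:T} to the conjugation action on $N\times N$ matrices. By \eqref{eq:commute}, $A\approx\bar A$, where $\bar A$ is the average of the finite orbit of $A$. In particular, $0\preceq\bar A\preceq I$.

The group acts doubly transitively on each $\Omega_v$. For $v\ne w$ it maps onto $SL_3(\mathbb F_{p_v})\times SL_3(\mathbb F_{p_w})$, so it acts transitively on $\Omega_v\times\Omega_w$. Thus $\bar A$ is the sum of $\bigoplus_vz_vI_{\Omega_v}$ and a matrix that is constant on each block. Each $z_v$ is an eigenvalue of $\bar A$, so $z_v\in[0,1]$. The blockwise constant part has rank at most $\nu=o(n)$ and norm at most $1$. Hence $A\approx\bigoplus_vz_vI_{\Omega_v}$.

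By \eqref{eq:half}, this relation persists when each $z_v$ is rounded to the nearest integer. Treating $B$ likewise, we find vertex sets $S$ and $S'$, each of size $\nu/2+o(\nu)$, such that
\[
A\approx D_S,\qquad B\approx I-D_{S'},
\]
where $D_S$ is the coordinate projector onto $\Omega_S$. By regularity, $o(\nu)$ vertices occur in only $o(m)$ tuples. Sparsity therefore gives $e(S),e(S')\le\alpha M+o(n)$.

\emph{Condition 8.} By \eqref{eq:Mr} and $H\approx0$, we have $M_8\approx W\oplus W$, where
\[
W=PD_SP+(I-P)(I-D_{S'})(I-P).
\]
This matrix is block diagonal over the cells and the unused points. On a cell with $i$ points in $\Omega_S$, the first summand acts on the indicator vector with eigenvalue $i/d$. On a cell with $i'$ points in $\Omega_{S'}$, the second summand acts on the vectors of zero sum with eigenvalues in $\{0,i'/d,1\}$. So every eigenvalue of $W$ is either $1$ or at most $1-1/d$. The multiplicity of $1$ is
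\[
e(S)+|\Omega\setminus\Omega_{S'}|-M+e(S')\le N_0-M+2\alpha M+o(n).
\]
Comparing twice this number with $k_8$ yields
\[
\tr(Q_8M_8)\le k_8-\frac{4(\beta-\alpha)M}{d}+o(n).
\]
Since $M=(1+o(1))n/(2d)$, this contradicts \eqref{eq:kyfan}.
\end{proof}

\begin{theorem}\label{thm:hard}
Suppose that Assumption \ref{ass:sat} holds, and fix $R\ge8$. There is $\delta>0$ such that the following statements hold for inputs $\cX\in\mathbb Q^{I\times I\times R}$ and $L_1=\dots=L_R=L$.
\begin{itemize}
\item[(i)] No bounded-error randomized polynomial-time algorithm distinguishes these two cases:
\begin{itemize}
\item[(a)] $\cX$ is a sum of $R$ terms $E_r\circ c_r$ with $\rank E_r\le L$, and $\opt_\kappa(\cX)\le\|\cX\|_F/\kappa$ for all $\kappa\ge1$;
\item[(b)] every sum of $R$ real terms $E_r\circ c_r$ with $\rank E_r\le(1+\delta)L$ has distance at least $\delta\|\cX\|_F>0$ from $\cX$.
\end{itemize}
\item[(ii)] For no $\kappa\ge1$ is there a randomized polynomial-time algorithm that, on every input and with probability at least $2/3$, returns a sum $\hat\cX$ of $R$ terms with $\rank E_r\le(1+\delta)L$ and
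\[
\|\cX-\hat\cX\|_F\le\frac\delta3\,\kappa\opt_\kappa(\cX)+\frac\delta3\|\cX\|_F .
\]
The spectra of $\hat\cX$ may be arbitrary.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:khot} with $\gamma=\gamma_0/2$. There are $\delta>0$ and $m_0$ such that every sparse system with $m\ge m_0$ gives a tensor satisfying (b). Otherwise we could select a sequence of sparse systems satisfying \eqref{eq:suppose}, contrary to Lemma \ref{lem:round}. By Lemma \ref{lem:complete}, dense systems give (a). The tensor is built from a formula of size $z$ in time $2^{O(z^\gamma)}$. An algorithm as in (i) would thus decide satisfiability in time $2^{O(z^\gamma)}$, contrary to Assumption \ref{ass:sat}.

An algorithm as in (ii) has error at most $\frac23\delta\|\cX\|_F$ in case (a), with probability at least $2/3$. In case (b), every output with the permitted ranks has error at least $\delta\|\cX\|_F$. Checking the output would distinguish the two cases.
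\end{proof}

\begin{remark}
The two bounds identify a noise threshold. Suppose that $\cX$ is an LL1 tensor with $\cond(C)\le\kappa$, plus arbitrary noise of norm at most $\eta\|\cX\|_F$. Algorithm \ref{alg:main} fits it with relative error at most $3\kappa\eta+\varepsilon$. For $R\ge8$ and under Assumption \ref{ass:sat}, no polynomial-time method can guarantee relative error below $\delta$ when $\eta=1/\kappa$, however large $\kappa$ is.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For each fixed $R\ge8$, under Assumption \ref{ass:sat} and with a small additive error allowed, the best polynomial-time approximation factor for real, unconstrained LL1 approximation is $\Theta(\kappa)$. Unmixing followed by truncation attains this order, so no inertial or stochastic refinement can improve the order in the worst case. For two terms, and in exact arithmetic, choosing the two kernels jointly lowers the factor to $O(\sqrt{\log2\kappa})$.

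We do not determine the optimal factor for $2\le R\le7$, which includes the values used in the experiments of \cite{LWC25}. We also do not know whether Assumption \ref{ass:sat} can be weakened to $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Nonnegative factors and average-case data require separate arguments.

\end{document}
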